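# Minimax density estimation on an unknown Hölder manifold: the price of the local volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ independent observations with density $f$ on an unknown compact $d$-dimensional submanifold $S$ of $\mathbb R^D$, $d<D$. We assume that $S$ is of class $\mathcal C^{1+\alpha}$, possibly with a boundary that is ball standard on both sides. We also assume that $f$ is bounded below and of class $\mathcal C^\beta$ with $\beta\le 1+\alpha$, and that the parameters of the model are known. We prove that the minimax rate for estimating $f$ at a point of $S$ is exactly $n^{-\rho}$, where
$$\rho=\min\left\{\frac{\beta}{2\beta+d},\ \frac{4\alpha\beta(d+2\alpha)}{d\,(\beta d+2\alpha d+4\alpha\beta)}\right\}.$$
The first exponent is that of a known support. The second is the price of estimating the volume element. It never matters when $\alpha\ge1$, and it is the smaller one in every large enough dimension when $\beta>2\alpha$. The estimator corrects the volume of a pilot manifold by means of close pairs of observations. Its rate holds on the boundary too and, up to a logarithm, uniformly on $S$.

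## 1 Introduction

Since Rosenblatt (1956) and Parzen (1962), most density estimators have been built on one ratio: the proportion of observations that fall near a point, divided by the volume of the region where they could have fallen. On a known regular support the denominator can be computed, and a $\beta$-Hölder density in dimension $d$ is estimated at the rate $n^{-\beta/(2\beta+d)}$. See Tsybakov (2009) for the classical theory, Pelletier (2005) for known manifolds, and Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026) for known domains of complicated shape. On an unknown support the denominator must be estimated as well. This paper determines what that costs.

Throughout, $\mathbb X_n=\{X_1,\dots,X_n\}\subset\mathbb R^D$ is an iid sample. Its distribution has a density $f$ with respect to the volume measure of an unknown $d$-dimensional submanifold $S$.

**Estimating the denominator.** Following Getz and Wilmers (2004) and Baldin and Reiss (2016), Aaron and Garrido (2023) take as denominator the volume of a local convex hull. On a manifold they first project the data on an estimated tangent space. For a $\mathcal C^2$ manifold, a $\mathcal C^2$ density and $d\le7$, they obtain the rate $n^{-2/(d+4)}$ away from the boundary and $n^{-1/(d+4)}$ on the whole support.

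In their theorem the manifold is no smoother than the density. This is possible because the projection distorts volumes only by the square of an angle. It suggests our question: can the local volume always be learned accurately enough to recover the rate of a known support?

**Density on unknown manifolds.** Kernel estimators on unknown manifolds were studied by Ozakin and Gray (2009) and Berry and Sauer (2017), and on rectifiable sets by Kendrick (2025). For $\mathcal C^{1+\alpha}$ manifolds without boundary and with positive reach, Berenfeld and Hoffmann (2021) obtain the rate $n^{-(\alpha\wedge\beta)/(2(\alpha\wedge\beta)+d)}$, which is minimax when $\beta\le\alpha$. They ask whether the regularity of the manifold has a real effect when $\beta>\alpha$. They show that it has none for curves of positive reach, and leave $d\ge2$ open. Divol (2022), who works with Wasserstein losses, also requires one more derivative from the manifold than from the density.

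**The minimax rate.** We answer the question for all $\beta\le1+\alpha$, which is the range where the class $\mathcal C^\beta$ does not depend on the choice of a $\mathcal C^{1+\alpha}$ chart. Put
$$\rho_*=\frac{4\alpha\beta(d+2\alpha)}{d\,(\beta d+2\alpha d+4\alpha\beta)},\qquad \rho=\min\Big\{\frac{\beta}{2\beta+d},\rho_*\Big\}.\tag{1}$$
For $d<D$, densities bounded below and supports as in Definition 2, the pointwise minimax risk is of order $n^{-\rho}$, with no logarithmic factor (Theorems 1 and 3). A direct computation shows that $\rho_*<\beta/(2\beta+d)$ if and only if
$$\beta d^2>2\alpha(d+4\alpha)(2\beta+d).\tag{2}$$
This has three consequences.

1. If $\alpha\ge1$, then (2) fails, and not knowing the manifold or its boundary costs nothing in rate. For $\alpha=1$ and $\beta=2$ we get $n^{-2/(d+4)}$ in every dimension and at every point, boundary included.
2. If $\alpha<1$ and $2\alpha<\beta\le1+\alpha$, then (2) holds for all large $d$, and every estimator loses a power of $n$. Thus bounded curvature ($\alpha=1$) is the exact Hölder threshold for the support to be free in all dimensions and for all admissible $\beta$.
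3. The loss also occurs in small dimensions. For a Lipschitz density on a surface with $\alpha=1/8$, the rate is $n^{-3/16}$ instead of $n^{-1/4}$.

Our model is defined by graph charts and imposes no reach condition when $\alpha<1$. Berenfeld and Hoffmann define smoothness through exponential maps, which also gives a meaning to $\beta>1+\alpha$. We do not treat that part of their model.

**Where the exponent comes from.** Three scales are involved: the bandwidth $h$, the spacing $\varepsilon=n^{-1/d}$ of the sample, and a much smaller scale $\delta$. A manifold fitted to the sample misses the wrinkles of size $\varepsilon$, which carry a fraction $\varepsilon^{2\alpha}$ of the volume. This fraction can be measured by comparing the chords between observations with the chords between their projections.

The window contains about $n^2h^d\delta^d$ pairs at distance $\delta$, and these pairs see all the wrinkles larger than $\delta$. The balance
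$$h^\beta=\delta^{2\alpha}=\varepsilon^{2\alpha}(n^2h^d\delta^d)^{-1/2}\tag{3}$$
gives $n^{-\rho_*}$.

The lower bound is the harder half. We add wrinkles of size $\delta$ and lower the density so as to offset the gain in volume. The offset must be much more accurate than the gain itself, since otherwise counting points would detect it. Yet the density has to remain smooth. We achieve this with random diffeomorphisms of the ambient space that stretch all $d$-planes equally on average, by an amount that depends on the location.

Several ingredients have precedents. Close pairs are used to estimate a variance in random design regression by Robins et al. (2008) and Shen et al. (2020). Dobriban et al. (2026) combine them with a correction at a coarser scale; see also Aronow and Lopatto (2026). Bounded priors with Gaussian moments appear in Wang et al. (2008). Increasing a metric by corrugations goes back to Nash (1954).

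Section 2 presents the model, the estimator and the upper bounds, with an application to level sets. Section 3 gives the lower bound. Three elementary facts are proved in the appendix.

## 2 Upper bounds

### 2.1 Main Results

For $s>0$, let $\|g\|_s$ be the largest of the following: the sup norms of the derivatives of $g$ of order $0,\dots,\lceil s\rceil-1$, and the Hölder constant with exponent $s+1-\lceil s\rceil$ of those of order $\lceil s\rceil-1$. We write $\nabla g$ for the Jacobian matrix, $\operatorname{Jac}(M)=\det(M^\top M)^{1/2}$, and $B(x,r)$ for a closed ball.

Our condition on the boundary is a two-sided version of the ball standardness of Aaron and Garrido (2023). Bounded Lipschitz domains satisfy it, so corners are allowed. So does $\Omega=\mathbb R^d$.

**Definition 1. Two-sided standardness.** *A closed set $\Omega\subset\mathbb R^d$ is $(r_0,\kappa)$-standard if, for all $u\in\mathbb R^d$ and $r\le r_0$, the ball $B(u,r)$ contains a ball of radius $\kappa r$ that lies in $\Omega$ if $u\in\Omega$, and in $\Omega^c$ if $u\notin\Omega$.*

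**Definition 2.** *Let $1\le d\le D$, let $\alpha,\beta,r_0,L,f_{\min}>0$ and let $\kappa\in(0,1]$. A distribution belongs to the model $\mathcal M$ if it has a density $f$ with respect to the $d$-dimensional Hausdorff measure on a compact set $S\subset\mathbb R^D$, and:*

1. *For each $x\in S$ there are orthonormal coordinates centred at $x$ in which*
$$S\cap B(0,r_0)=\{(u,\varphi(u)):u\in\Omega\}\cap B(0,r_0).$$
*Here $\Omega$ is $(r_0,\kappa)$-standard, and $\varphi:\mathbb R^d\to\mathbb R^{D-d}$ satisfies $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\|\varphi\|_{1+\alpha}\le L$.*
2. *We have $f\ge f_{\min}$ on $S$, and $f$ extends to $\mathbb R^D$ with $\|f\|_\beta\le L$.*

Except in the remark of Section 3.1, we assume $\beta\le1+\alpha$. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on the parameters of the model. The estimator may use these parameters.

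**The estimator.** Let $x\in S$, and translate it to the origin. Split the sample into four parts $\mathbb X^{(1)},\dots,\mathbb X^{(4)}$ of size $n'=\lfloor n/4\rfloor$. Set
$$\varepsilon=n^{-1/d},\qquad h=n^{-\rho/\beta},\qquad \delta=\varepsilon(\varepsilon/h)^{d/(d+4\alpha)},\qquad b=\kappa h/8 .$$
An observation is *local* if it lies in $B(0,2h)$.

*Step 1: a tangent space and an inner ball.* Choose a $d$-dimensional linear subspace $\hat T$ that minimizes the largest distance to the local observations of $\mathbb X^{(1)}$. Write $X_i=(U_i,Z_i)\in\hat T\times\hat T^\perp$. Choose a ball $B(u_0,4b)\subset B(0,h)$ of $\hat T$, each point of which is within $h/\ln n$ of the $U_i$ of a local observation of $\mathbb X^{(1)}$. Put $B_j=B(u_0,jb)$.

*Step 2: a pilot manifold.* Choose $\hat\varphi:\hat T\to\hat T^\perp$ with $\|\hat\varphi\|_{1+\alpha}\le C_1$ whose graph contains the local observations of $\mathbb X^{(2)}$. The constant $C_1$ is that of Lemma 1. If $\alpha<1$, replace $\hat\varphi$ by its convolution with a fixed smooth, even, compactly supported probability kernel at scale $\varepsilon$. Put $\hat\Phi(u)=(u,\hat\varphi(u))$ and $\hat J=\operatorname{Jac}(\nabla\hat\Phi)$.

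*Step 3: counting.* For a local observation with $U_i\in B_2$, let $Y_i=U_i$ if $\alpha\ge1$. If $\alpha<1$, let
$$Y_i=U_i+Q(U_i)\,(Z_i-\hat\varphi(U_i)),\qquad Q=(I+\nabla\hat\varphi^\top\nabla\hat\varphi)^{-1}\nabla\hat\varphi^\top ,$$
so that $\hat\Phi(Y_i)$ approximates the orthogonal projection of $X_i$ on the pilot manifold. In the sums below, terms involving any other observation are zero.

Fix a smooth probability density $\chi$ supported in the unit ball. Let $(p_l)$ be an orthonormal basis in $L^2(\chi)$ of the polynomials of degree less than $\beta$. Define
$$W(z,y)=b^{-d}\chi\Big(\frac{y-u_0}b\Big)\sum_lp_l\Big(\frac{z-u_0}b\Big)p_l\Big(\frac{y-u_0}b\Big),\qquad \tilde F(z)=\frac1{n'}\sum_{X_i\in\mathbb X^{(3)}}\frac{W(z,Y_i)}{\hat J(Y_i)} .$$

*Step 4: correcting the volume.* If $\alpha\ge1$, put $\Delta=0$. If $\alpha<1$, let $\bar F=\tilde F$ when $f_{\min}/2\le\tilde F\le2L$ on $B_1$, and $\bar F\equiv L$ otherwise. Let $k_\delta(v)=\delta^{-d}k(|v|^2/\delta^2)$, where $k\ge0$ is smooth, vanishes on $[1,\infty)$, and satisfies $\int_{\mathbb R^d}k(|v|^2)dv=1$. Define
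$$\Delta(z)=\frac1{n'(n'-1)}\sum_{\substack{X_i,X_j\in\mathbb X^{(4)}\\ i\ne j}}\frac{W(z,Y_i)}{\hat J(Y_i)\bar F(Y_i)}\Big[k_\delta(X_i-X_j)-k_\delta\big(\hat\Phi(Y_i)-\hat\Phi(Y_j)\big)\Big].$$

Finally put $\hat F=\tilde F+\Delta$, and let $\hat f(x)$ be $\hat F(0)$ truncated to $[0,L]$. All choices are made measurably. If one of them is impossible, we set $\hat F=0$.

**Theorem 1.** *Let $\beta\le1+\alpha$ and let $\rho$ be given by (1). For every distribution in $\mathcal M$ and every $x\in S$,*
$$\mathbb E\big((\hat f(x)-f(x))^2\big)\le Cn^{-2\rho}.$$

When $D=d$ the model does not depend on $\alpha$. Taking $\alpha$ large then gives the rate $n^{-\beta/(2\beta+d)}$ for every $\beta$.

Medians over blocks turn Theorem 1 into a uniform bound.

**Theorem 2.** *Let $\beta\le1+\alpha$ and $\eta_n=(\ln n/n)^\rho$. There is an estimator $\check f:\mathbb R^D\to\mathbb R$ such that, for $n$ large enough and every distribution in $\mathcal M$, with probability at least $1-n^{-2}$,*
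$$|\check f(y)-f(x)|\le C\big(\eta_n+|y-x|^{\beta\wedge1}\big)\quad\text{for all }x\in S,\ y\in\mathbb R^D.\tag{4}$$
*In particular, $\sup_S|\check f-f|\le C\eta_n$ on this event.*

We deduce a bound for the level sets $L_t=\{x\in S:f(x)\ge t\}$ in the Hausdorff distance $d_H$, whether or not they meet the boundary.

**Corollary 1.** *Let $1\le\beta\le1+\alpha$ and let the distribution belong to $\mathcal M$. Suppose that, for $t'$ in a neighbourhood of $t$, the set $L_{t'}$ is nonempty and $d_H(L_t,L_{t'})\le A|t-t'|$. Let $\hat S$ be a compact support estimator and put $\hat L_t=\{y\in\hat S:\check f(y)\ge t\}$. For $n$ large enough, on the event where (4) holds and $d_H(\hat S,S)\le\eta_n$,*
$$d_H(\hat L_t,L_t)\le C(1+A)\eta_n .$$

For $\mathcal C^2$ supports with $\mathcal C^2$ boundary, the estimators of Aaron and Bodart (2016) and Aamari, Aaron and Levrard (2023) have error $O((\ln n/n)^{2/(d+1)})$. With $\beta=2$, regular level sets are then estimated at the rate $(\ln n/n)^{2/(d+4)}$ in every dimension. For level sets that meet the boundary, the exponent in Aaron and Garrido (2023) is $1/(d+4)$, with $d=D\le7$.

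### 2.2 Proofs

#### 2.2.1 Notations

We take $n$ large, which is enough for Theorem 1 because $\hat f$ is bounded. The inequality $\rho\le\beta/(2\beta+d)$ gives $h\ge n^{-1/(2\beta+d)}$. The inequality $\rho\le\rho_*$ is equivalent to $\delta^{2\alpha}\le h^\beta$. Hence, for some $c>0$,
$$\frac\varepsilon h\le n^{-c},\qquad \frac{\varepsilon^2}h\le\delta\le\varepsilon,\qquad \frac1{nh^d}\le h^{2\beta},\qquad \frac{\varepsilon^{4\alpha}}{n^2h^d\delta^d}=\delta^{4\alpha}\le h^{2\beta}.\tag{5}$$
By Definition 2, a ball of small radius $r$ centred on $S$ has probability of order $r^d$.

#### 2.2.2 Bounds on the pilot manifold

**Lemma 1.** *There is an event $E$, determined by $\mathbb X^{(1)}$ and $\mathbb X^{(2)}$, with $\mathbb P(E^c)\le2n^{-2}$, on which Steps 1 and 2 are possible and the following hold.*

1. *In the coordinates of Step 1, $S\cap B(0,2h)=\Phi(\Omega)\cap B(0,2h)$, where $\Phi(u)=(u,\varphi(u))$ and $\Omega\supset B_3$. Moreover $\varphi(0)=0$, $\|\varphi\|_{1+\alpha}\le C_1$, and $|\nabla\varphi|\lesssim h^{\alpha\wedge1}$ on $B(0,2h)$.*
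2. *Put $\psi=\varphi-\hat\varphi$ and $N=1+\varepsilon^{-1-\alpha}|\psi|+\varepsilon^{-\alpha}|\nabla\psi|$. Then $N\le(\ln n)^C$ on $B_2$. The mean $\bar N$ of $N^4$ over $B_2$ satisfies $\mathbb E(\bar N^4\mathbb I_E)\lesssim1$.*

*Proof.* By a covering argument, with probability at least $1-n^{-2}$ every point of $S\cap B(0,3h/2)$ is within $h/\ln n$ of $\mathbb X^{(1)}$. We work on this event.

Let $T$ be the tangent space at $0$, with orthonormal basis $(t_j)$. The local observations of $\mathbb X^{(1)}$ are within $Ch^{1+\alpha\wedge1}$ of $T$, and hence of $\hat T$ by minimality. In the chart of Definition 2, $\Omega\cap B(0,h)$ contains a ball of radius $\kappa h$. So there are local observations $P_0,\dots,P_d\in\mathbb X^{(1)}$ with $(P_j-P_0)/(\kappa h)=t_j+o(1)$. These $d$ vectors are within $Ch^{\alpha\wedge1}$ of both $T$ and $\hat T$. The angle between the two spaces is therefore $O(h^{\alpha\wedge1})$.

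By the inverse function theorem we can rewrite the graph over $\hat T$ in a fixed neighbourhood of $0$, and cut it off outside. This gives the stated bounds on $\varphi$. On $B(0,4h)$ the change of coordinates is bi-Lipschitz with constant $1+o(1)$. So the new $\Omega$ satisfies Definition 1 with $\kappa/2$ for balls contained in $B(0,2h)$.

In particular $\Omega\cap B(0,h)$ contains a ball of radius $4b$, so $u_0$ exists. Conversely, suppose that some $u\in B_3$ is not in $\Omega$. Then $B(u,b)\subset B_4$ contains a ball of radius $\kappa b/2>h/\ln n$ disjoint from $\Omega$. This contradicts the choice of $u_0$ and proves the first point. Step 2 is possible because $\varphi$ is a candidate.

Now condition on $\mathbb X^{(1)}$ and fix a large constant $M$. For $u\in B_2$, let $R(u)$ be the least $R\in\{\varepsilon,2\varepsilon,\dots\}$ such that each point of $B(u,R)$ is within $R/M$ of the $U_i$ of a local observation of $\mathbb X^{(2)}$. These $U_i$ have density at least $f_{\min}$ on $B_3$. Covering arguments give
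$$\mathbb P(R(u)>j\varepsilon)\le Ce^{-cj^d}\quad\text{for } j\varepsilon\le b .$$
They also give $\sup_{B_2}R\le\varepsilon\lceil\ln^2n\rceil$ with probability at least $1-n^{-2}$. Adding this last condition defines $E$.

Before smoothing, $\psi$ vanishes at these $U_i$. Its Taylor polynomial at $u$ is thus $O(R^{1+\alpha})$ on an $(R/M)$-net of $B(u,R)$, where $R=R(u)$. For $M$ large, equivalence of norms on polynomials gives $|\psi(u)|\lesssim R^{1+\alpha}$ and $|\nabla\psi(u)|\lesssim R^\alpha$.

Smoothing changes $\hat\varphi$ by $O(\varepsilon^{1+\alpha})$ and $\nabla\hat\varphi$ by $O(\varepsilon^\alpha)$. Hence $N(u)\lesssim(R(u)/\varepsilon)^{1+\alpha}$. The second point follows, using Jensen's inequality for $\bar N$. □

We now work on $E$, conditionally on the first two subsamples. Put $F=f\circ\Phi$, where $f$ denotes the extension to $\mathbb R^D$. Since $\beta\le1+\alpha$, we have $\|F\|_\beta\lesssim1$. When $\alpha<1$, the smoothing and the bound $\|\psi\|_{1+\alpha}\lesssim1$ give
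$$|\nabla^2\hat\varphi|\lesssim\varepsilon^{\alpha-1},\qquad N(u')\lesssim N(u)\quad\text{if }|u-u'|\le2\varepsilon.\tag{6}$$

Write $Y_i=\sigma(U_i)$ and $\Psi=\hat\Phi\circ\sigma$. The next lemma shows that, for $\alpha<1$, the projection distorts both lengths and volumes by only $\varepsilon^{2\alpha}$.

**Lemma 2.** *On $B_{3/2}$, $Y_i$ has a density $g\hat J$, and $e=g-F$ satisfies the following.*

1. *If $\alpha\ge1$, then $|e|\lesssim h^\beta$.*
2. *If $\alpha<1$, then $|e|\lesssim\varepsilon_*N^2$, where $\varepsilon_*=\varepsilon^{2\alpha}+\varepsilon^\beta$. Moreover, for $u,u'\in B_2$ with $|u-u'|\le2\varepsilon$,*
$$|\Psi(u')-\Psi(u)|^2=|\Phi(u')-\Phi(u)|^2\big(1+O(\varepsilon^{2\alpha}N(u)^2)\big).\tag{7}$$

*Proof.* If $\alpha\ge1$, then $g=F\operatorname{Jac}(\nabla\Phi)/\hat J$. Hence
$$|e|\lesssim(|\nabla\varphi|+|\nabla\hat\varphi|)\,|\nabla\psi|\lesssim h\,\varepsilon^\alpha N\lesssim h^{1+\alpha}\le h^\beta .$$

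Let $\alpha<1$. We have $\sigma(u)=u+Q(u)\psi(u)$. By (6),
$$|\sigma(u)-u|\lesssim\varepsilon^{1+\alpha}N=o(\varepsilon),\qquad \nabla\sigma=I+Q\nabla\psi+O(\varepsilon^{2\alpha}N)=I+o(1).$$
So $\sigma$ is a diffeomorphism from $B_2$ onto a set containing $B_{3/2}$.

Let $\Pi_u$ be the orthogonal projector on the range of $\nabla\hat\Phi(u)$, and let $\Pi_u^\perp=I-\Pi_u$. The definition of $Q$ gives $\Pi_u\nabla\Phi=\nabla\hat\Phi\,(I+Q\nabla\psi)$ at $u$. By (6), $\nabla\hat\Phi(\sigma(u))=\nabla\hat\Phi(u)+O(\varepsilon^{2\alpha}N)$. Therefore
$$\nabla\Phi(u)-\nabla\Psi(u)=\Pi_u^\perp\,(0,\nabla\psi(u))+O(\varepsilon^{2\alpha}N(u)).$$

Integrate this along the segment from $u$ to $u'$, on which $\Pi$ varies by $O(\varepsilon^\alpha)$. With $r=|u'-u|$ and $v=\Phi(u')-\Phi(u)$, we get
$$\Psi(u')-\Psi(u)=v-w+O(\varepsilon^{2\alpha}Nr),\qquad w=\Pi_u^\perp w,\quad |w|\lesssim\varepsilon^\alpha Nr .$$
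On the segment, $\nabla\Phi=\nabla\hat\Phi(u)+O(\varepsilon^\alpha N)$, so $|\Pi_u^\perp v|\lesssim\varepsilon^\alpha Nr$. Both $\langle v,w\rangle$ and $|w|^2$ are thus $O(\varepsilon^{2\alpha}N^2r^2)$. Since $|v|\asymp r$, this proves (7).

Letting $u'\to u$ in (7) compares the metrics induced by $\Phi$ and $\Psi$. It follows that
$$g(\sigma(u))=F(u)\frac{\operatorname{Jac}(\nabla\Phi(u))}{\operatorname{Jac}(\nabla\Psi(u))}=F(u)+O(\varepsilon^{2\alpha}N^2).$$
We conclude with (6) and
$$|F(\sigma(u))-F(u)|\lesssim(\varepsilon^{1+\alpha}N)^{\beta\wedge1}\le\varepsilon^\beta N.\qquad\square\tag{8}$$

#### 2.2.3 Error decomposition and bounds

Let $\mathbb E_4$ denote the expectation over $\mathbb X^{(4)}$. We have $\hat F-F=\mathcal E_1+\mathcal E_2+\mathcal E_3+\mathcal E_4$, where
$$\mathcal E_1(z)=\int W(z,y)F(y)\,dy-F(z),\qquad \mathcal E_2(z)=\tilde F(z)-\int W(z,y)g(y)\,dy,$$
$$\mathcal E_3(z)=\int W(z,y)e(y)\,dy+\mathbb E_4\Delta(z),\qquad \mathcal E_4(z)=\Delta(z)-\mathbb E_4\Delta(z).$$

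Let $\|\cdot\|$ be the supremum over $|z|\le2h$. The last three terms are polynomials in $z$ of bounded degree. Their norms are therefore controlled by their values at a bounded number of fixed points.

For $|z|\le 2h$, the kernel $W$ reproduces polynomials of degree less than $\beta$, and it satisfies $|W|\lesssim h^{-d}$ and $|\nabla_yW|\lesssim h^{-d-1}$. Since $g\lesssim1$, we obtain
$$\|\mathcal E_1\|\lesssim h^\beta,\qquad \mathbb E\|\mathcal E_2\|^2\lesssim(nh^d)^{-1}\le h^{2\beta}.\tag{9}$$

**Lemma 3.** $\|\mathcal E_3\|\lesssim\bar N^2(h^\beta+\|\mathcal E_2\|)$.

*Proof.* For $\alpha\ge1$ this follows from Lemma 2. Let $\alpha<1$ and fix $z$. Put $\omega=W(z,\cdot)/(\hat J\bar F)$ and $H=\omega g$. Define
$$\langle H_1,H_2\rangle=\int H_1H_2\hat J,\qquad \mathcal KH_1(y)=\int k_\delta(\hat\Phi(y)-\hat\Phi(y'))H_1(y')\hat J(y')\,dy' .$$
The operator $\mathcal K$ is symmetric for this scalar product.

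We apply Proposition 1 of the appendix to $\Phi$, and then use (8). The part of $\Delta(z)$ that contains $k_\delta(X_i-X_j)$ thus has expectation $\langle H,F\rangle+O(\bar N(\delta^{2\alpha}+\varepsilon^\beta))$.

The subtracted part has expectation $\langle H,\mathcal Kg\rangle$. By Proposition 1 applied to $\hat\Phi$, this equals $\langle H,F\rangle+\langle\mathcal KH,e\rangle+O(\delta^{2\alpha}+\delta^\beta)$. Using (5), we get
$$\mathcal E_3(z)=\int W(z,\cdot)\,e\,\Big(1-\frac g{\bar F}\Big)-\langle\mathcal KH-H,e\rangle+O(\bar Nh^\beta).\tag{10}$$

On $B_1$ we have $|1-g/\bar F|\lesssim|e|+\|\tilde F-F\|$. This remains true when $\bar F\ne\tilde F$, because $\|\tilde F-F\|\gtrsim1$ in that case. Also
$$\|\tilde F-F\|\lesssim h^\beta+\|\mathcal E_2\|+\varepsilon_*\bar N .$$
The first term of (10) is thus $O\big(\bar N^2(\varepsilon_*^2+h^\beta+\|\mathcal E_2\|)\big)$.

The polynomial $\bar F$ is bounded on $B_1$, so its gradient there is $O(1/h)$. Moreover $\hat J$ is $\alpha$-Hölder, and $\mathcal K1=1+O(\delta^{2\alpha})$. Bounding the increments of $H=\omega(F+e)$ at distance $\delta$ gives
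$$|\mathcal KH-H|\lesssim h^{-d}\big(\delta/h+\delta^\alpha+\delta^{\beta\wedge1}+\varepsilon_*N^2\big).$$
The second term of (10) is thus $O\big(\bar N\varepsilon_*(\delta/h+\delta^\alpha+\delta^{\beta\wedge1}+\varepsilon_*)\big)$.

By (5), we have $\varepsilon^2\le\delta$ and $\delta/h\le(\delta/\varepsilon)^2\le(\delta/\varepsilon)^{2\alpha}$. So each of $\varepsilon^{2\alpha}\delta/h$, $\varepsilon^{2\alpha}\delta^\alpha$ and $\varepsilon^{4\alpha}$ is at most $\delta^{2\alpha}\le h^\beta$. Finally $\varepsilon^{2\alpha}\delta^{\beta\wedge1}\le\varepsilon^\beta$, and every remaining product contains the factor $\varepsilon^\beta\le h^\beta$. □

**Lemma 4.** $\mathbb E_4\|\mathcal E_4\|^2\lesssim\bar Nh^{2\beta}$.

*Proof.* Only the case $\alpha<1$ needs a proof. Let $s(X_i,X_j)$ be the summand of $\Delta(z)$. It vanishes unless $U_i,U_j\in B_2$ and $|U_i-U_j|\le2\delta$. By (7),
$$|s(X_i,X_j)|\lesssim h^{-d}\delta^{-d}\varepsilon^{2\alpha}N(U_i)^2 .$$
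So $s$ has second moment $O(\bar N\varepsilon^{4\alpha}h^{-d}\delta^{-d})$. By (6), its conditional expectations given either argument have second moments $O(\bar N\varepsilon^{4\alpha}h^{-d})$. The variance formula for U-statistics gives
$$\mathbb E_4\,\mathcal E_4(z)^2\lesssim\bar N\varepsilon^{4\alpha}\Big(\frac1{nh^d}+\frac1{n^2h^d\delta^d}\Big),$$
and we conclude with (5). □

#### 2.2.4 Proof of the main Theorems and Corollary

*Proof of Theorem 1.* Combine (9) with Lemmas 3 and 4, and then integrate over the first two subsamples using Lemma 1. This gives
$$\mathbb E\big(\mathbb I_E\|\hat F-F\|^2\big)\lesssim h^{2\beta}=n^{-2\rho}.\tag{11}$$
We have $F(0)=f(x)\in[0,L]$, and $E^c$ contributes $O(n^{-2})$ to the risk. □

*Proof of Theorem 2.* Use the first half of the sample as anchors. Split the second half into $\lceil32\ln n\rceil$ blocks of equal size, and let $h$ be the bandwidth for that size. With probability at least $1-n^{-3}$, every point of $S$ is within $h/2$ of an anchor.

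Run the estimator at each anchor with each block. By (11) and Markov's inequality, with probability at least $3/4$ a given run is good, meaning that $E$ holds and $\|\hat F-F\|\le C\eta_n$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-3}$ more than half of the runs are good at every anchor.

For $y\in\mathbb R^D$, let $a$ be a nearest anchor. In each run at $a$, let $z$ be the projection of $y-a$ on $\hat T$ if $|y-a|\le h$, and let $z=0$ otherwise. Define $\check f(y)$ as a median of the values $\hat F(z)$. It suffices to show that $|F(z)-f(x)|\lesssim|y-x|^{\beta\wedge1}$ in each good run.

- If $|y-x|\le h/2$, then $|y-a|\le h$ and $x\in B(a,2h)$. So $f(x)=F(z')$ for some $z'$ with $|z-z'|\le|y-x|$.
- If $|y-x|>h/2$, then $|z|\le2|y-x|$ and $|a-x|\le3|y-x|$. We compare both $F(z)$ and $f(x)$ with $F(0)=f(a)$. □

*Proof of Corollary 1.* Each $y\in\hat L_t$ is within $\eta_n$ of some $x\in S$, and (4) gives $x\in L_{t-2C\eta_n}$. Each $x\in L_{t+2C\eta_n}$ is within $\eta_n$ of some $y\in\hat S$, and (4) gives $y\in\hat L_t$. Both of these level sets are within $2AC\eta_n$ of $L_t$. □

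## 3 Lower bound

### 3.1 Main Results

Let $\mathcal R_n=\inf_{\hat f}\sup\mathbb E|\hat f-f(0)|$. The infimum is over all estimators, and the supremum is over the distributions of $\mathcal M$ with $0\in S$.

**Theorem 3.** *Let $d<D$ and $\beta\le1+\alpha$. Suppose that $r_0$ and $f_{\min}$ are small enough and that $L$ is large enough, depending on $d,\alpha,\beta$. Then $\mathcal R_n\ge cn^{-\rho}$ for $n$ large enough, with $c>0$. Consequently,*
$$\mathcal R_n\asymp n^{-\rho}.$$

The proof uses only hypersurfaces of $\mathbb R^{d+1}$ without boundary.

If $S$ were known, we could take $\hat\varphi=\varphi$, $\Delta=0$ and $h=n^{-1/(2\beta+d)}$ in Section 2. Then $e=0$, and the error would be of order $n^{-\beta/(2\beta+d)}$. So under (2) the slower rate is entirely due to ignorance of the support.

**Remark.** Under the same conditions on the constants, taking $\beta>1+\alpha$ in Definition 2 cannot bring the rate below $n^{-(1+\alpha)/(2+2\alpha+d)}$. To see this, give a flat piece of a hypersurface a bump of width $h$ and height of order $h^{1+\alpha}$, with its top at $0$. Compare the uniform density with one proportional to $1$ plus a small multiple of the height above the flat piece, cut off at a fixed scale. Their $\chi^2$ divergence is $O(h^{2+2\alpha+d})$, and their values at $0$ differ by a quantity of order $h^{1+\alpha}$. With Theorem 1, this shows that for $\alpha\ge1$ and every $\beta>0$ the minimax rate is $n^{-s/(2s+d)}$, where $s=\beta\wedge(1+\alpha)$.

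### 3.2 Proofs

#### 3.2.1 Notations

The notation of this section is independent of that of Section 2. Put $m=d+1$. Fix a smooth compact hypersurface $S_0\subset\mathbb R^m$ without boundary that coincides with $\mathbb R^d\times\{0\}$ in $B(0,1)$.

The bound $\mathcal R_n\gtrsim n^{-\beta/(2\beta+d)}$ is the classical two-point bound on $S_0$. One adds to the uniform density a mean zero bump of width $h=n^{-1/(2\beta+d)}$ and height $ch^\beta$ (Tsybakov (2009), Chapter 2). It remains to prove $\mathcal R_n\gtrsim n^{-\rho_*}$ under (2).

Condition (2) implies $\beta>2\alpha$, hence $\alpha<1$. It also implies $d>4\alpha$. Let $\varepsilon=n^{-1/d}$, and let $c_1\in(0,1)$ be a small constant to be chosen last. Define $h$, $\delta$ and $\lambda=\delta/\varepsilon$ by the following version of (3):
$$h^\beta=\delta^{2\alpha},\qquad n^2h^d\delta^d\lambda^{4\alpha}=c_1.\tag{12}$$
Then $h^\beta$ is a constant multiple of $n^{-\rho_*}$, and $\delta$ is a constant multiple of $\varepsilon(\varepsilon/h)^{d/(d+4\alpha)}$. Put $\delta_1=\delta\lambda^{-(d-4\alpha)/(4d)}$. We have
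$$\varepsilon^2\ll\delta\ll\delta_1\ll\varepsilon\ll h\ll1,$$
where each ratio is a power of $n$ up to a constant. The constants in $\lesssim$ and $O(\cdot)$ below do not depend on $c_1$.

We shall also fix a large integer $K\ge2$, depending only on $d,\alpha,\beta$ (see Lemma 6), and then a small constant $a>0$.

#### 3.2.2 The two hypotheses

We deform $S_0$ twice. A random *mask* at scales up to $\varepsilon$ makes the tangent spaces uncertain. It has the same law under both hypotheses $\theta\in\{0,1\}$. Random *wrinkles* at scale $\delta$ then add an amount of volume that depends on $\theta$.

**The mask.** Let $b_0=\sqrt d+2$. Let $\chi$ be smooth on $\mathbb R^d$, equal to $1$ on $B(0,b_0)$ and supported in $B(0,2b_0)$. A *cell* is a pair $(\ell,v)$, where $\ell\in[\delta,\varepsilon]$ is a power of $2$, $v\in\ell\mathbb Z^d$, and $2b_0\ell<|v|\le3h$.

Attach to the cells iid random affine maps $\Xi_{\ell,v}:\mathbb R^d\to\mathbb R^m$. Their common density is the square of a fixed smooth, nonnegative, compactly supported function. Define
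$$G(u)=a\sum_{(\ell,v)}\ell^{1+\alpha}\,(\chi\,\Xi_{\ell,v})\Big(\frac{u-v}\ell\Big),\qquad x(u)=u+G(u),$$
with $G=0$ outside the flat part of $S_0$. Then $G(0)=0$, $G$ is supported in $B(0,4h)$, and $|\nabla G|\lesssim\varepsilon^\alpha$. Also $\|G\|_{1+\alpha}\lesssim a$, because $\sum_\ell\ell^\alpha\min(1,r/\ell)\lesssim r^\alpha$.

**The wrinkles.** Proposition 2 provides smooth localized functions $(e_j)$ on $\mathbb R^{m+1}$ such that
$$\sum_je_j^2=1,\qquad\sum_je_j\nabla e_j=0,\qquad\sum_j\nabla e_j^\top\nabla e_j=I.\tag{13}$$
Let $\Lambda$ be the conformal map of Proposition 3. Put $\Lambda_0(x)=(x,0)$ and $\Lambda_1(x)=h\Lambda(x/h)$. Then $\nabla\Lambda_\theta^\top\nabla\Lambda_\theta=s_\theta^2I$, with $s_0\equiv1$ and with $s_1(0)$ a constant larger than $1$. Moreover $\Lambda_1=\Lambda_0$ outside $B(0,h)$.

Let $\zeta_j\in\mathbb R^m$ be independent of the mask, with all coordinates iid, bounded and symmetric. We require their moments up to order $3K$ to be those of $\mathcal N(0,1)$. Gauss–Hermite quadrature provides such a law.

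Let $\vartheta$ be a smooth cutoff with $|\nabla^j\vartheta|\lesssim\delta^{-j}$. It equals $1$ for $\delta\le|x|\le2h$, and it vanishes near $0$ and outside $B(0,3h)$. Define, on $\mathbb R^m$,
$$V(x)=a\delta^{1+\alpha}\vartheta(x)\sum_j\zeta_j\,e_j\big(\Lambda_\theta(x)/\delta\big),\qquad T(x)=x+V(x).$$
For each $j$ we have $|\nabla^jV|\lesssim a\delta^{1+\alpha-j}$. Hence $\|V\|_{1+\alpha}\lesssim a$, and $T$ is a diffeomorphism.

By Propositions 2 and 3, there is a constant $b_1\ge1$ with the following property. If $|u-u'|>b_1\delta$, then the restrictions of $V$ to small neighbourhoods of $x(u)$ and $x(u')$ involve disjoint sets of coefficients $\zeta_j$.

**The density.** For an injective $m\times d$ matrix $M$, consider the Taylor polynomial of degree $K$ at $0$ of
$$\Gamma\mapsto\operatorname{Jac}((I+\Gamma)M)/\operatorname{Jac}(M).$$
Let $A(t)$ be its mean when the $m\times m$ matrix $\Gamma$ has iid $\mathcal N(0,t^2)$ entries. The ratio depends on $M$ only through its range, and the law of $\Gamma$ is invariant under orthogonal conjugation. So $A$ is an even polynomial that *does not depend on $M$*.

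To compute its first terms, take for $M$ the inclusion $\mathbb R^d\to\mathbb R^m$. Let $\Gamma'$ be the upper left $d\times d$ block of $\Gamma$, and let $\gamma$ be the row below it. The ratio is $\det(I+\Gamma')+|\gamma|^2/2+O(|\Gamma|^3)$, and the determinant has mean $1$. Therefore
$$A(t)=1+\tfrac d2t^2+O(t^4).$$
Set $t=a\delta^\alpha$ and
$$F_\theta(x)=A(t)/A(ts_\theta(x)).\tag{14}$$
Then $F_0\equiv1$ and $F_1=1+O(t^2)$, with $F_1=1$ outside $B(0,h)$. We also have $1-F_1(0)\asymp a^2h^\beta$ and $\|F_1-1\|_\beta\lesssim t^2h^{-\beta}=a^2$.

Let $S=T(x(S_0))$, and let $\nu$ be the measure on $S$ with density $F_\theta\circ T^{-1}$. By the area formula, $\nu$ is the image under $u\mapsto T(x(u))$ of the measure $w(u)\,du$ on $S_0$, where
$$w(u)=F_\theta(x(u))\operatorname{Jac}\big(\nabla T(x(u))\nabla x(u)\big).$$
The distribution of the observations is $\nu/|\nu|$, where $|\nu|$ is the total mass.

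The map $T\circ x$ fixes $0$ and is within $O(a)$ of the inclusion of $S_0$ in $\mathcal C^{1+\alpha}$. For $a$ small, the inverse function theorem gives the charts of Definition 2, with $\Omega=\mathbb R^d$ and constants depending only on $S_0$ and $\alpha$. Also $\|F_\theta\circ T^{-1}\|_\beta\lesssim1$, because $\beta\le1+\alpha$. So every realization of $\nu/|\nu|$ belongs to $\mathcal M$.

We have $w=1+O(\varepsilon^\alpha)$, and $w=1$ outside $B(0,4h)$. Hence $|\nu|=|S_0|+O(h^d\varepsilon^\alpha)=|S_0|+o(h^\beta)$. For every realization,
$$f(0)=F_\theta(0)/|S_0|+o(h^\beta).\tag{15}$$

As prior under hypothesis $\theta$, we take the law of $(\Xi,\zeta)$ reweighted by $|\nu|^n$. Write $X_i=T(x(u_i))$. The reweighting cancels the normalization, so the joint law of the latent variables is proportional to
$$\prod_{i=1}^nw(u_i)\,du_i\ \mathbb P(d\Xi)\,\mathbb P(d\zeta).\tag{16}$$
Given $(\Xi,\zeta)$, the $u_i$ are iid with a bounded density on $S_0$.

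#### 3.2.3 Decomposition into clusters

Consider the following condition on $(u_1,\dots,u_n)$.

**(a)** No $u_i$ is within $8b_0\delta_1$ of $0$, and no $u_i\in B(0,2h)$ has two other points within $8b_0\delta_1$.

Call $u_i$ *central* if $|u_i|\le3h/2$. Its *cluster* is the set of points $u_j$ within $\delta_1$ of it. Under (a), a cluster has one or two points, distinct clusters are disjoint, and a cluster is at distance more than $\delta_1$ from all other points. A cluster is *tight* if it consists of two points at distance at most $b_1\delta$.

For a cluster $\mathsf C$, let $u$ be its central point of least index. Let $R_{\mathsf C}$ be the minimum of $\varepsilon$, of $|u|$, and of the distances from $u$ to the points outside $\mathsf C$. The second condition is:

**(b)** $\sum_{\mathsf C\text{ tight}}(\delta/R_{\mathsf C})^{4\alpha}\le\sqrt{c_1}$.

Let $\mathcal G$ be the event that (a) and (b) hold.

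**Lemma 5.** *Under either hypothesis, $\mathbb P(\mathcal G^c)\le C\sqrt{c_1}+o(1)$.*

*Proof.* Condition on $(\Xi,\zeta)$. By (12), condition (a) fails with probability at most of order
$$n\delta_1^d+n^3h^d\delta_1^{2d}=(\delta_1/\varepsilon)^d+c_1\lambda^{(d-4\alpha)/2}=o(1).$$
Put $\phi(v)=(\varepsilon/|v|)^{4\alpha}\mathbb I_{|v|\le\varepsilon}$. Under (a), the sum in (b) is at most
$$\lambda^{4\alpha}\sum_{i\ne j}\mathbb I_{|u_i|\le3h/2}\,\mathbb I_{|u_i-u_j|\le b_1\delta}\Big(1+\phi(u_i)+\sum_{l\ne i,j}\phi(u_i-u_l)\Big).$$
Since $d>4\alpha$, we have $\int_{\mathbb R^d}\phi\lesssim\varepsilon^d=1/n$. The expectation of the last display is thus $O(\lambda^{4\alpha}n^2h^d\delta^d)=O(c_1)$. Markov's inequality concludes the proof. □

On $\mathcal G$, each cluster gets a *private cell* $(\ell,v)$. Take for $\ell$ the power of $2$ in $(R_{\mathsf C}/(8b_0),R_{\mathsf C}/(4b_0)]$, and for $v$ a point of $\ell\mathbb Z^d$ nearest to $u$. The ball $B(v,2b_0\ell)$ contains neither $0$ nor any point outside $\mathsf C$. We have $\ell\gtrsim\delta_1$, and $\ell>\delta_1$ when $\mathsf C$ is a pair. So $\chi((\cdot-v)/\ell)=1$ near the points of $\mathsf C$.

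We reveal to the statistician the information $\mathcal I$, which consists of all the $u_i$ and all the maps $\Xi_{\ell,v}$ except the private ones.

Given the $u_i$ and the whole mask, the different clusters and the set of remaining points use disjoint families of coefficients $\zeta_j$. Each private map affects its own cluster only. So, on $\mathcal G$, (16) shows that the law of $(\mathcal I,X_1,\dots,X_n)$ is proportional to
$$\mu(d\mathcal I)\ q_*(dX_*)\prod_{\mathsf C}q_{\theta,\mathsf C}(dX_{\mathsf C}).\tag{17}$$
Here $\mu$ does not depend on $\theta$, and
$$q_{\theta,\mathsf C}(\cdot)=\mathbb E\Big(\prod_{u\in\mathsf C}w(u)\ \mathbb I_{X_{\mathsf C}\in\,\cdot}\Big).$$
This expectation is over $\zeta$ and the private map, with their original laws. The mass of $q_{\theta,\mathsf C}$ is $1+o(1)$.

The measure $q_*$ is the corresponding factor for the remaining points. These are not central, so they satisfy $|x(u_i)|>h$. There $\Lambda_0=\Lambda_1$ and $F_0=F_1$, so $q_*$ does not depend on $\theta$ either.

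#### 3.2.4 Bounds on a single cluster

Fix $\mathcal I$ in $\mathcal G$ and a cluster, and drop the index $\mathsf C$. For a pair $\{u,u'\}$, put $r=|u'-u|$, $x=x(u)$ and $x'=x(u')$.

We describe the private affine map by coordinates $\xi=(\xi_0,\xi_1,\xi_2)$. These are its value at $(u-v)/\ell$, its derivative along $(u'-u)/r$, and its derivatives in the orthogonal directions. Then
$$x=x_*+a\ell^{1+\alpha}\xi_0,\qquad x'-x=y_*+a\ell^\alpha r\,\xi_1,\tag{18}$$
where $x_*$ and $y_*$ are determined by $\mathcal I$, and $|y_*|\lesssim r$. The matrices $\nabla x(u)$ and $\nabla x(u')$ are affine in $\xi$, with slopes $O(\ell^\alpha)$.

This change of coordinates and its inverse are bounded. So $\xi$ has a density $\psi^2$, where $\psi\ge0$ is smooth, with support and derivatives bounded uniformly over clusters. For a singleton we use any direction for $\xi_1$, and only the first equation of (18).

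**Lemma 6.** *If $K$ is large enough and the cluster is not tight, then $\int|q_0-q_1|\le n^{-2}$ for $n$ large enough.*

*Proof.* We treat a pair. The argument for a singleton is the same, with one point omitted.

We first bound the derivatives of $q_\theta$. Put $\delta_2=\delta\delta_1^\alpha$. Both scale factors in (18) are at least of order $\delta_2$. Given $V$, we obtain the weighted density of $(T(x),T(x'))$ by a change of variables, followed by integration over $\xi_2$. Each differentiation of $T^{-1}$, $\nabla V$ or $F_\theta$ costs at most a factor of order $1/\delta\le1/\delta_2$. After averaging over $V$, the measure $q_\theta$ has a density with bounded support, and
$$|\nabla^jq_\theta|\lesssim\delta_2^{-2m-j},\qquad j\le K+1.$$

We now use $g=q_0-q_1$ as a test function:
$$\int g\,q_\theta=\int\psi^2(\xi)\,\mathbb E_\zeta\big(g(x+V(x),x'+V(x'))\,w(u)w(u')\big)\,d\xi .$$
Replace $g$ by its Taylor polynomial of degree $K$ in $(V(x),V(x'))$. Replace the two Jacobians in $w(u)w(u')$ by their Taylor polynomials of degree $K$ in $\nabla V(x)$ and $\nabla V(x')$. Both $|V|/\delta_2$ and $|\nabla V|$ are $O((\delta/\delta_1)^\alpha)$. So the error is $O(\delta_2^{-2m}(\delta/\delta_1)^{\alpha K})$.

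What remains is a polynomial of degree at most $3K$ in $\zeta$. We may therefore compute its expectation as if $\zeta$ were Gaussian. We have $\vartheta=1$ near $x$ and $x'$, and the two points use disjoint coefficients. By (13), the four variables $V(x),V(x'),\nabla V(x),\nabla V(x')$ are then independent.

The first two have law $\mathcal N(0,a^2\delta^{2+2\alpha}I)$ under both hypotheses. The entries of $\nabla V(x)$ are iid $\mathcal N(0,t^2s_\theta(x)^2)$, because $\Lambda_\theta$ is conformal. By (14), the polynomial that replaces $w(u)$ has mean
$$F_\theta(x)\,A(ts_\theta(x))\operatorname{Jac}(\nabla x(u))=A(t)\operatorname{Jac}(\nabla x(u)),$$
and likewise at $u'$. So the main term does not depend on $\theta$.

Subtracting the two hypotheses gives
$$\int g^2=\int g\,q_0-\int g\,q_1\lesssim\delta_2^{-2m}(\delta/\delta_1)^{\alpha K}.$$
Both $\delta_2$ and $\delta/\delta_1$ are, up to constants, negative powers of $n$ that do not depend on $K$. So the right side is $O(n^{-5})$ for $K$ large. The Cauchy–Schwarz inequality concludes the proof. □

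In a tight pair the wrinkles are visible, but only through the mask, and only at second order.

**Lemma 7.** *If the cluster is tight, then*
$$\int(\sqrt{q_0}-\sqrt{q_1})^2\lesssim(\delta/R_{\mathsf C})^{4\alpha}\qquad\text{and}\qquad|q_1|/|q_0|=1+O(\delta^{2\alpha}).$$

*Proof.* The factors $F_\theta$ equal $1+O(\delta^{2\alpha})$, and $\delta^{2\alpha}\le(\delta/R_{\mathsf C})^{2\alpha}$. So we may omit them in both claims. The product of the two Jacobians equals its value at $V=0$, plus a centred term linear in $\nabla V$, plus $O(\delta^{2\alpha})$. This proves the second claim.

For the first claim, put $\tau=(\delta/\ell)^\alpha=o(1)$ and fix $V$. For $s\in[-1,1]$, replace $(x,x')$ by $(x+sV(x),x'+sV(x'))$ and keep $\xi_2$. Through (18) this defines a diffeomorphism $\mathcal T_s$ of the $\xi$-space. The observed pair is an affine function of $\mathcal T_1\xi$, and this function does not depend on $\theta$. It is therefore enough to compare the weighted laws of $\mathcal T_1\xi$.

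With $sV$ in place of $V$, the weighted law of $\mathcal T_s\xi$ has a density $\psi_s^2$, where
$$\psi_s(\tilde\xi)=\psi(\xi(s))\,j_s,\qquad j_s^2=\frac{\operatorname{Jac}\big((I+s\nabla V(x))\nabla x(u)\big)\operatorname{Jac}\big((I+s\nabla V(x'))\nabla x(u')\big)}{\det(I+s\nabla V(x))\det(I+s\nabla V(x'))}.$$
Here $\xi(s)=\mathcal T_s^{-1}\tilde\xi$, and $j_s$ is evaluated at $\xi(s)$. The map $\mathcal T_s$ moves the support of $\psi$ by $O(\tau)$. So all the $\psi_s$ vanish outside a fixed bounded set, and we take $\tilde\xi$ in this set.

We claim that
$$|\partial_s^k\xi(s)|+|\partial_s^kj_s|\lesssim\tau^k,\qquad k=1,2.\tag{19}$$
The points $x(s)$ and $x'(s)$ both solve $\partial_sx=Y_1(s,x)$, where $Y_1=-(I+s\nabla V)^{-1}V$. Hence $\partial_s^2x=Y_2(s,x)$, where $Y_2=\partial_sY_1+\nabla Y_1\,Y_1$. The bounds on $V$ give
$$|Y_k|\lesssim\delta^{1+k\alpha},\qquad|\nabla Y_k|\lesssim\delta^{k\alpha}.$$
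Since $|x'(s)-x(s)|\lesssim r$, (18) gives
$$|\partial_s^k\xi_0|\lesssim\delta^{1+k\alpha}/\ell^{1+\alpha}\le\tau^k,\qquad|\partial_s^k\xi_1|\lesssim\delta^{k\alpha}/\ell^\alpha\le\tau^k .$$
The chain rule also gives $|\partial_s^k(s\nabla V(x(s)))|\lesssim\delta^{k\alpha}\le\tau^k$, and likewise at $x'$. Now $j_s$ is a smooth function of these two matrices and of $\xi(s)$, and it is close to $1$. This proves (19).

By (19) and Taylor's formula,
$$\psi_{\pm1}=\psi_0\pm p+O(\tau^2),\qquad|p|\lesssim\tau(\psi+|\nabla\psi|).$$
The function $\psi_0\asymp\psi$ depends neither on $V$ nor on $\theta$. A nonnegative function with bounded second derivatives satisfies $|\nabla\psi|^2\le2\psi\sup|\nabla^2\psi|$. Hence $p^2\lesssim\tau^2\psi_0$, and
$$\Big(\frac{\psi_1^2+\psi_{-1}^2}2\Big)^{1/2}=(\psi_0^2+p^2)^{1/2}+O(\tau^2)=\psi_0+O(\tau^2),$$
uniformly in $V$.

Since $V$ and $-V$ have the same law, $(\mathbb E_\zeta\psi_1^2)^{1/2}=\psi_0+O(\tau^2)$ under both hypotheses. The squared Hellinger distance between the two weighted laws is thus $O(\tau^4)$. We conclude because $\ell\asymp R_{\mathsf C}$. □

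#### 3.2.5 Proof of Theorem 3

Each term of the sum in (b) is at least $\lambda^{4\alpha}$. So on $\mathcal G$ there are at most $\lambda^{-4\alpha}$ tight clusters. By Lemmas 6 and 7, uniformly on $\mathcal G$,
$$\Big|\ln\prod_{\mathsf C}\frac{|q_{1,\mathsf C}|}{|q_{0,\mathsf C}|}\Big|\lesssim\frac1n+\delta^{2\alpha}\lambda^{-4\alpha}=\frac1n+\Big(\frac{\varepsilon^2}\delta\Big)^{2\alpha}=o(1).$$
By (17), the two laws of $\mathcal I$ conditioned on $\mathcal G$ are therefore at total variation distance $o(1)$.

Given $\mathcal I$, the observations have a product law. The squared Hellinger distance is subadditive over products. Normalizing measures of mass $1+o(1)$ increases it by at most a constant factor. By Lemmas 6 and 7, the two conditional laws are at squared Hellinger distance at most of order
$$\frac1n+\sum_{\mathsf C\text{ tight}}(\delta/R_{\mathsf C})^{4\alpha}\le\frac1n+\sqrt{c_1}.$$
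Together with Lemma 5, this shows that the two mixture laws of $(X_1,\dots,X_n)$ are at total variation distance at most $Cc_1^{1/4}+o(1)$. We fix $c_1$ so that this is at most $1/2$ for large $n$.

By (15), the values of $f(0)$ under the two priors lie in two intervals separated by $ch^\beta$. Any estimator defines a test by comparison with the midpoint of the gap. The two error probabilities of this test add up to at least $1/2$. Hence $\mathcal R_n\ge ch^\beta/8$, which is of order $n^{-\rho_*}$. The matching upper bound is Theorem 1. □

## References

- Aamari, E., Aaron, C. and Levrard, C. (2023) Minimax boundary estimation and estimation with boundary. *Bernoulli*, 29(4).
- Aaron, C. and Bodart, O. (2016) Local convex hull support and boundary estimation. *Journal of Multivariate Analysis*, 147, 82–101.
- Aaron, C. and Garrido, M. (2023) Local Convex Hull density and level set estimation. *hal-04010316v1*.
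- Aronow, P. M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design. *arXiv:2607.13170*.
- Baldin, N. and Reiss, M. (2016) Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*, 126, 3716–3732.
- Berenfeld, C. and Hoffmann, M. (2021) Density estimation on an unknown submanifold. *Electronic Journal of Statistics*, 15, 2179–2223.
- Berry, T. and Sauer, T. (2017) Density estimation on manifolds with boundary. *Computational Statistics and Data Analysis*, 107, 1–17.
- Bertin, K. and Klutchnikoff, N. (2026) A minimax theory for pointwise density estimation on geometrically complex domains. *arXiv:2611.38359*.
- Bertin, K., Klutchnikoff, N. and Ouimet, F. (2025) A new adaptive local polynomial density estimation procedure on complicated domains. *arXiv:2308.01156*.
- Divol, V. (2022) Measure estimation on manifolds: an optimal transport approach. *Probability Theory and Related Fields*, 183, 581–647.
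- Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. *arXiv:2609.08783*.
- Getz, W. M. and Wilmers, C. C. (2004) A local nearest-neighbor convex-hull construction of home ranges and utilization distributions. *Ecography*, 27, 489–505.
- Kendrick, J. (2025) Density estimation on rectifiable sets. *arXiv:2505.23023*.
- Nash, J. (1954) $C^1$ isometric imbeddings. *Annals of Mathematics*, 60, 383–396.
- Ozakin, A. and Gray, A. (2009) Submanifold density estimation. *Advances in Neural Information Processing Systems*, 22.
- Parzen, E. (1962) On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33, 1065–1076.
- Pelletier, B. (2005) Kernel density estimation on Riemannian manifolds. *Statistics and Probability Letters*, 73, 297–304.
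- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.
- Rosenblatt, M. (1956) Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics*, 27, 832–837.
- Shen, Y., Gao, C., Witten, D. and Han, F. (2020) Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 3589–3618.
- Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. Springer.
- Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36, 646–664.

## A Technical Lemmas

**Proposition 1.** *Let $\alpha<1$ and $\beta\le1+\alpha$. Let $\Phi(u)=(u,\varphi(u))$ with $\|\varphi\|_{1+\alpha}\lesssim1$, and let $\|F\|_\beta\lesssim1$. Then, for $\delta$ small,*
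$$\int k_\delta(\Phi(u)-\Phi(u'))F(u')\operatorname{Jac}(\nabla\Phi(u'))\,du'=F(u)+O(\delta^{2\alpha}+\delta^\beta).$$
*If $F$ is constant, the term $\delta^\beta$ can be omitted.*

*Proof.* Near $\Phi(u)$, write the graph over its tangent space as $v\mapsto\Phi(u)+v+\gamma(v)$, with $\gamma(v)$ normal. We have $|\gamma(v)|\lesssim|v|^{1+\alpha}$ and $|\nabla\gamma(v)|\lesssim|v|^\alpha$.

For $|v|\le\delta$, the volume element is $1+O(\delta^{2\alpha})$, and $|v+\gamma(v)|^2=|v|^2+O(\delta^{2+2\alpha})$. So the integral equals $\int k_\delta(v)F^*(v)\,dv+O(\delta^{2\alpha})$, where $F^*$ is $F$ in the new chart. The function $F^*$ is $\beta$-Hölder with $\beta<2$, and $k_\delta$ is even. Hence the last integral is $F^*(0)+O(\delta^\beta)$. □

**Proposition 2.** *In every dimension there is a countable family $(e_j)$ of smooth functions that satisfies (13). Their supports have bounded diameter and bounded overlap, and their derivatives of each order are uniformly bounded.*

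*Proof.* In dimension one, let $p(y)=\exp(-1/(4-y^2))\,\mathbb I_{|y|<2}$, and for $j\in\mathbb Z$ put
$$p_j(y)=p(y-j)\Big(\sum_lp(y-l)^2\Big)^{-1/2}.$$
Then $\sum p_j^2=1$, and hence $\sum p_jp_j'=0$.

The speed $(\sum p_j'^2)^{1/2}$ is periodic. It never vanishes: since $(\ln p)''<0$, the ratio $p_j/p_{j+1}$ has a nonzero derivative at $y$ when $j=\lfloor y\rfloor$. Reparametrizing the curve $y\mapsto(p_j(y))_j$ by arc length gives (13). In higher dimensions, take tensor products. □

**Proposition 3.** *There is a smooth map $\Lambda:\mathbb R^m\to\mathbb R^{m+1}$ with $\nabla\Lambda^\top\nabla\Lambda=s^2I$, where $s\ge1$ is smooth and $s(0)>1$. It satisfies $\Lambda(x)=(x,0)$ for $|x|\ge1$, and $|\Lambda(x)-\Lambda(x')|\ge|x-x'|/2$ for all $x,x'$.*

*Proof.* Let $\omega:\mathbb R\to[0,\pi/3]$ be smooth, not identically zero, and supported in $(1/2,1)$. Put
$$s(r)=\exp\int_r^\infty\frac{1-\cos\omega(y)}y\,dy,\qquad\Lambda(x)=\Big(s(|x|)\,x,\ \int_{|x|}^\infty s(y)\sin\omega(y)\,dy\Big),$$
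and regard $s$ as a radial function.

We have $(rs(r))'=s\cos\omega$. So the radial direction is stretched by $(s^2\cos^2\omega+s^2\sin^2\omega)^{1/2}=s$. The directions orthogonal to it are also stretched by $s$, and their images remain orthogonal to the image of the radial direction.

Finally, the differential of $x\mapsto s(|x|)x$ is symmetric, with eigenvalues $s$ and $s\cos\omega$. Both are at least $1/2$, which gives the last claim. □
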